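\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\mon}{\operatorname{mon}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\su}{\mathsf{u}}
\title{A non-linear matroid of rank three that is entropic\\ over every large alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A matroid is \emph{$q$-entropic} if its rank function is the entropy, in base $q$, of random variables with $q$ values each. Abbe and Spirkl proved that, for $p$ prime, $p$-entropic matroids of rank at most two are linear, and they left open whether this holds in every rank. We show that it already fails in rank three: there is a matroid of rank three that is not representable over any field, but is $q$-entropic for every sufficiently large integer $q$, and so for all but finitely many primes. The matroid is found by counting, and the bound on $q$ is not made explicit. A consequence for secret sharing is also given.
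\end{abstract}

\section{Introduction}

Linear independence over a finite field is a special case of the independence of random variables. How special it is depends on the size of the alphabet. With two or three symbols, random variables produce only linear matroids, while with nine they produce the non-Pappus matroid. That example replaces scalars by $2\times2$ matrices. An alphabet of prime size leaves no room for matrices, which suggests that it might force linearity. We show that large primes do not, and we determine the least rank in which this happens.

\subsection{Definitions}

We follow Oxley~\cite{oxley} for matroids, and call a matroid \emph{linear} if it is representable over some field.

A \emph{configuration} is a simple matroid $M=(E,r)$ of rank three whose dependent triples, called \emph{lines}, satisfy two conditions: two lines share at most one point, and no three lines meet pairwise in three distinct points. A set is \emph{closed} if it contains every line that it meets twice. The smallest closed set containing a basis is a \emph{plane}. A plane consists of three pairwise non-collinear points, or of a line and a further point, or of two meeting lines. We only use closed sets that lie in a plane. Apart from the planes, these are the empty set, the points, the non-collinear pairs and the lines. If such a set $S$ contains $l(S)$ lines, then $|S|=r(S)+l(S)$.

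We also need a form of inclusion--exclusion. Fix a point $o$ in a finite product set, and let $z^A$ agree with $z$ on the coordinates in $A$ and with $o$ elsewhere. Define a linear map by
\begin{equation}\label{trunc}
R_k1_z=\sum_{|A|\le k}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,1_{z^{A'}} .
\end{equation}
By M\"obius inversion, $R_k1_z$ integrates a function $g$ to $g(z)$ whenever $g(z^A)$ depends only on the intersection of $A$ with some set of $k$ coordinates. In particular, $R_k\varphi$ has the same marginals as $\varphi$ on every $k$ coordinates. It depends only on these marginals, and it is supported in the Hamming ball of radius $k$ around $o$.

\subsection{Entropic Matroids}

A matroid $(E,r)$ is \emph{$q$-entropic} if there are random variables $X_e$, $e\in E$, with values in a set of size $q$, such that $(X_e)_{e\in S}$ has entropy $r(S)$ in base $q$ for every $S\subseteq E$.

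Let $M$ be a configuration and $|\Sigma|=q$. Suppose that each line $L$ carries a Latin square $Q_L\subseteq\Sigma^L$, that is, a set of triples, called \emph{cells}, in which any two entries can be prescribed and determine the third. An \emph{assignment} on a closed set $S$ is an element of $\Sigma^S$ that restricts to a cell on each line in $S$.

\begin{lemma}\label{lem:code}
If a set $\mathcal C\subseteq\Sigma^E$ projects bijectively onto the assignments on every plane, then $M$ is $q$-entropic.
\end{lemma}
\begin{proof}
The assignments on a plane correspond bijectively to $\Sigma^B$, for any basis $B$ in it. So under the uniform distribution on $\mathcal C$, every basis is uniform and determines all coordinates, and two points of a line determine the third.
\end{proof}

\subsection{Results}

Abbe and Spirkl~\cite{as} proved that, for a prime $p$, every $p$-entropic matroid of rank at most two is $\F_p$-representable. The bound on the rank cannot be raised, even if every field is allowed.

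\begin{theorem}\label{thm:main}
There are a non-linear matroid $M$ of rank three and an integer $q_0$ such that $M$ is $q$-entropic for every integer $q\ge q_0$.
\end{theorem}

The proof passes through a condition on matrices. Suppose that matrices $A_{L,e}\in GL_D(\F_p)$ are given for all lines $L$ and all $e\in L$. The \emph{defect} of $x\in(\F_p^D)^E$ on $L$ is $\sigma_L(x)=\sum_{e\in L}A_{L,e}x_e$. We call $x$ a \emph{codeword} if all its defects vanish.

\begin{definition}
A configuration is \emph{flexible} if it has a line, every line meets another, and for some $D$ and infinitely many primes $p$ there are matrices with the following properties.
\begin{itemize}
\item[(F1)] For each plane $X$, every vector on $X$ with zero defect on the lines in $X$ extends to a codeword.
\item[(F2)] For each plane $X$ and each $e\notin X$, some codeword vanishes on $X$ but not at $e$.
\item[(F3)] Any two meeting lines $L,L'$ lie in disjoint sets of lines $W\ni L$ and $W'\ni L'$, called \emph{walls} and independent of $p$, such that no other two lines of $W\cup W'$ meet. For each wall there is a linear map $s\mapsto x$ on $\F_p^D$ such that the defect of $x$ is an invertible function of $s$ on each line of the wall, and zero on all other lines.
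\end{itemize}
\end{definition}

Properties (F1) and (F2) then hold for all closed sets. Theorem~\ref{thm:main} follows from the next two statements.

\begin{theorem}\label{thm:example}
Some flexible configuration is not linear.
\end{theorem}

\begin{theorem}\label{thm:design}
Every flexible configuration is $q$-entropic for all sufficiently large $q$.
\end{theorem}

Theorem~\ref{thm:example} is proved in Section~\ref{sec:example}, and Theorem~\ref{thm:design} in Sections~\ref{sec:squares}--\ref{sec:assemble}. For the latter, a symbol has many digits, in different characteristics. Each cell satisfies the linear equation of its line in all but a few digits. A small proportion of the symbols have one digit of a different size, and the Chinese remainder theorem then lets us reach any $q$. We divide the assignments according to a bounded set of digits, and solve a counting problem in those digits. The remaining digits are used to remove all multiplicities.

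\section{Further Related Literature}

Entropic matroids also appear as secret-sharing matroids~\cite{bd}, as matroids of almost affine codes~\cite{sa}, and as matroids representable by partitions~\cite{matus}. Every $q$-entropic matroid is linear for $q=2,3$~\cite{bc,as}. Kalantari and Khazaei recently proved the same for $q=4$~\cite{kk4} and $q=5$~\cite{kk5}. As reported in~\cite{kk5}, Beimel, Ben-Efraim, Farr\`as and Moya independently settled $q=4$, and also $q=6$. The question of which $q$ have this property is posed in~\cite{kk5}. Theorem~\ref{thm:main} shows that only finitely many do.

The closest earlier counterexample is the non-Pappus matroid, which Simonis and Ashikhmin~\cite{sa} showed to be $9$-entropic. Further examples are in~\cite{pvz}. They are multilinear representations, which become linear when the alphabet has prime size.

Several of our tools are standard. The codewords in Section~\ref{sec:example} come from gain graphs~\cite{zas}. The walls come from a mod~$2$ homology cover, as in~\cite{ags}. Counting zero-patterns to find non-linear matroids is the method of~\cite{rbg,nelson}. Prolongation of Latin squares is classical~\cite{dk}. Correcting an approximate design by signed cubes goes back to Graver and Jurkat~\cite{gj}, and is central to Keevash's work~\cite{keevash}. Section~\ref{sec:assemble} adapts the spreading of blocks over cosets, due to Wilson~\cite{wilson} and Blanchard~\cite{blanchard}. Spreading multiplies the size of the alphabet by a prime power, so it cannot by itself produce a prime. This is why we use many characteristics at once.

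\section{A Flexible Configuration That Is Not Linear}\label{sec:example}

Let $\Gamma=[200]^6$ and fix $o\in\Gamma$. Let $\T$ be the set of tuples $t=(t_1,\dots,t_6)$ of vectors in $\F_2^\Gamma$ such that $t_k$ has even weight on every axis-parallel line of direction $k$, and
\[
t_1+\dots+t_6=1_o+1_{\bar t}\qquad\text{for some }\bar t\in\Gamma .
\]
The tuples in $\T$ that agree with $t$ outside coordinate $k$ are obtained by adding $1_{\bar t}+1_z$ to $t_k$, where $z$ is on the line of direction $k$ through $\bar t$. There are $200$ of them, and their projections $z$ are distinct.

Write $t=(a,b)=(a_1,a_2,a_3,b_1,b_2,b_3)$, and let $a_{-i}$ denote $a$ without $a_i$. We define a simple tripartite graph. Each $t\in\T$ contributes the vertices $u=u_b$, $v=v_a$ and $w_i=w_{i,a_{-i},b_{-i}}$ for $i=1,2,3$. It contributes the \emph{diagonal} $uv$ and the six edges $uw_i$ and $w_iv$. The edge $uw_i$ records all of $t$ except $a_i$, and $w_iv$ records all of $t$ except $b_i$. So there are $N=|\T|$ diagonals and $6N/200$ other edges. The only triangles are the triangles $T(t,i)=uw_iv$.

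For $F\subseteq\T$, let $M_F$ be the rank-three matroid on the edges whose lines are all triangles except the $T(t,3)$ with $t\in F$. The graph has no $K_4$, so $M_F$ is a configuration.

\begin{lemma}\label{lem:flex}
Every $M_F$ is flexible.
\end{lemma}
\begin{proof}
Let $p\equiv1\pmod3$, and let $\omega\in\F_p$ have order three. Orient the edges as $u\to w_i\to v$ and $u\to v$. We give each edge an invertible matrix $g$, its \emph{gain}, so that the holonomy (the product of the gains around a cycle) satisfies:
\begin{itemize}
\item[(a)] it is the identity on each line;
\item[(b)] it has no eigenvalue $1$ on any other triangle;
\item[(c)] it is not the identity on any $4$-cycle, unless the cycle bounds two lines with a common edge.
\end{itemize}

Take $3\times3$ matrices with $ZX=\omega XZ$. Fix $i$ and any pair $(a^\circ,b^\circ)$, not necessarily in $\T$. Let $\alpha$ be the indicator of $(a_i,b_{-i})=(a^\circ_i,b^\circ_{-i})$, and $\alpha'$ that of $(a_{-i},b_i)=(a^\circ_{-i},b^\circ_i)$. Give gain $X^\alpha$ to $w_iv$ and to the $uw_k$ with $k\ne i$. Give $Z^{\alpha'}$ to $uw_i$ and to the $w_kv$ with $k\neq i$, and give $Z^{\alpha'}X^\alpha$ to $uv$. Each edge records the coordinates that its gain uses. Every path $u_bw_kv_a$ has gain $Z^{\alpha'}X^\alpha$, except that the path with $(a,b,k)=(a^\circ,b^\circ,i)$ has an extra factor $\omega^{-1}$. By taking tensor products we can prescribe such a factor $\omega^{\phi(a,b,k)}$ for every path. We require $\phi=0$ on lines and $\phi\neq0$ on the other triangles.

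We may also multiply by scalar gains. For $J\subseteq[3]$, let $\psi$ be the indicator of one value of $(a_J,b_{[3]\setminus J})$. Put $\omega^\psi$ on $uv$, on $w_iv$ for $i\in J$, and on $uw_i$ for $i\notin J$. This changes the holonomy of no triangle.

Let $g$ be the direct sum over all $\phi$, each taken with and without each scalar gain. Its dimension does not depend on $p$, and (a) and (b) hold. For (c), up to the symmetry between $a$ and $b$, there are three kinds of $4$-cycle.
\begin{itemize}
\item The cycle is $uw_ivw_k$, or it bounds two triangles with a common edge. Unless it bounds two lines, a suitable $\phi$ gives it a holonomy other than the identity.
\item The cycle passes through $u_b,w_i,u_{b'}$, and its fourth vertex records a different $a_{-i}$ from $w_i$. Then $b,b'$ differ exactly in coordinate $i$. Some scalar gain with $J=[3]\setminus\{i\}$ affects exactly one of its edges.
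\item The cycle is $u_bv_au_{b'}v_{a'}$. Some scalar gain affects exactly one edge, provided that there is a $J$ with $a_J\ne a'_J$ and $b_{[3]\setminus J}\neq b'_{[3]\setminus J}$. Otherwise $a,a'$ and $b,b'$ differ only in one and the same coordinate $i$. Then $(a,b)$, $(a',b)$ and $(a,b')$ have three distinct projections, and the coordinates of $(a',b')$ add up to $1_o$ plus their three indicators. This contradicts $(a',b')\in\T$.
\end{itemize}

Define the defect on a line $uwv$ as $x_{uv}-x_{wv}-g_{wv}x_{uw}$. By (a), any vectors $\varphi_y$ at the vertices give a codeword $x_{yy'}=\varphi_{y'}-g_{yy'}\varphi_y$. A basis of $M_F$ is a forest or a triangle as in (b), so its three entries can be prescribed. This gives (F1). Now let $e$ be outside the plane of the basis. Either the basis does not connect the ends of $e$, or $e$ closes a cycle of length three or four with a forest basis. In the second case the holonomy is not the identity, by (b) and (c). In both cases $\varphi$ can be chosen as (F2) requires.

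For (F3), fix a line $L=T(t,i)$. Give each edge contributed by $t'=(a',b')$ the bit $a'_i(\bar t)$, except that on its edge $uw_i$ we add $1$ if $\bar t'=\bar t$. On that edge the bit equals $1_o(\bar t)$ plus the entries at $\bar t$ of the five coordinates other than $a'_i$. So the bits are well defined.

Let $y$ be $u$ or $w_i$ of $t$. Let $R\ni t$ be a set of tuples containing the vertex $y$, closed under sharing an edge at $y$. Take a codeword with $\varphi$ supported at $y$, and keep only its entries on edges that come from $R$ and have bit $1$. The defect is an invertible function of $\varphi_y$ on the lines in
\[
W=\{T(t',i): t'\in R,\ \bar t'=\bar t\},
\]
and zero on the other lines. No two lines of $W$ meet, because distinct tuples with a common edge have distinct projections.

Suppose first that $L'=T(t,k)$. For $L$ take $y=w_i$ and let $R$ consist of all tuples containing it, and do the same for $L'$ with $w_k$. Lines from the two walls can only share a diagonal, and $w_i,w_k$ together determine $t$.

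Otherwise, by symmetry, $L'=T(t^*,i)$ shares $w_iv$ with $L$, and $t^*=(a,b^*)$. Let $B\subseteq\Gamma$ be the subgrid through $\bar t$ in the three directions of $a$. For $L$ take $y=u_b$, and let $R$ consist of the $t'=(a',b)$ such that $\bar t'\in B$ and $a'$ agrees with $a$ outside $B$. Do the same for $L'$, with the subgrid $B^*$ through $\bar t^*$, which is disjoint from $B$. Lines from the two walls meet only if they have the same $a'$. This $a'$ agrees with $a$ outside $B$ and outside $B^*$, so $a'=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix an algebraically closed field, and suppose that $M_F$ is represented in dimension three. Let $n_i(t)$ be the cross product of the vectors of the edges $uw_i$ and $w_iv$ of $t$. The diagonal of $t$ is a nonzero multiple of $n_1(t)\times n_2(t)$. Hence $\det(n_1(t),n_2(t),n_3(t))=0$ if and only if $t\notin F$.

These determinants are $N$ polynomials of degree six in $k=18N/200$ variables. By a theorem of R\'onyai, Babai and Ganapathy~\cite{rbg}, such polynomials have at most $\binom{6N+k}{k}$ zero-patterns over any given field. Since $\binom{6N+k}{k}\le184^{0.09N}<2^N$, in each characteristic some $M_F$ is not representable.

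Choose one for characteristic zero. By Rado's theorem (see~\cite[Section 6.8]{oxley}), it is representable in only finitely many characteristics. Choose one more for each of these. Take the rank-three configuration on the disjoint union of their points, with all their lines. It is not linear. The proof of Lemma~\ref{lem:flex} applies to the disjoint union of the graphs, once the gains are repeated so as to have equal dimension.
\end{proof}

\section{The Alphabet and the Latin Squares}\label{sec:squares}

From now on $M$ is flexible, with $n$ points and $n'$ lines. We choose constants in the following order: large integers $c_1$, $c_2$ and $d$, with $15\mid d$; distinct large primes $p_1,\dots,p_d$ as in the definition of flexibility; a small $\beta$; and a much smaller $\rho$. Then we let $q\to\infty$, and put
\[
m=\lfloor q^{1/(d+2c_2)}\rfloor,\qquad \e=m^{-c_1},\qquad \delta=m^{-c_2}.
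\]
\emph{Exponents written $O(1)$ never depend on $c_2$ or $d$.} They may depend on $c_1$ once it has been fixed in Lemma~\ref{lem:syn}, except in bounds of the form $\e^a m^{O(1)}$ with $a>0$, where they depend only on $M$. Other implied constants may depend on everything but $q$, except that those in $O(\beta)$ and $O(\rho)$ do not depend on $\beta$ or $\rho$.

\subsection{Digits, Keys and Symbols}

Let $G_j=(\F_{p_j}^D)^{N_j}$, with $N_j$ least such that $m_j=|G_j|\ge m$. Let $G=\prod_jG_j$, and call its $d$ components \emph{digits}. A subscript $I$ or $-I$ denotes the product over the digits in $I$ or outside $I$. We put $G_0=\{0\}$ and $m_0=1$. Defects and codewords over $G$ are defined separately in each copy of $\F_{p_j}^D$.

Choose $k_j$ with $p_j^{k_j}=\Theta(\delta^{-1000/d})$, and let $k'_j=\lfloor N_j/(2n'')\rfloor$, where $n''$ is the number of planes. In $G_j$, dedicate $k_j$ copies to each line and $k_j'+(2-l(X))k_j$ copies to each plane $X$. There are enough copies when $d$ is large.

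In a copy dedicated to $S$, choose a linear functional of the coordinates in $S$. We require that, for every closed $S'\not\supseteq S$, it is nonzero on some codeword that vanishes on $S'$. This is possible by (F2), as $p_j$ is large. The functionals of a line form its \emph{key} $z_L\colon G^L\to Y=\prod_jY_j$, and those of a plane form its \emph{address} $\ad_X\colon G^X\to Y_X=\prod_j Y_{X,j}$. With
\begin{equation}\label{sizes}
\lambda_I=|Y_{-I}|,\quad K_I=\prod_{j\notin I}p_j^{k'_j},\qquad\text{we have}\quad |Y_{X,-I}|=K_I\lambda_I^{2-l(X)} .
\end{equation}
A \emph{type} is a set $I$ of at most $16$ digits. For types, $\lambda_I\le\delta^{-O(1)}$, whereas $K_I$ exceeds any prescribed power of $1/\delta$ if $d$ is large enough.

The alphabet $\Sigma$ is the disjoint union of the \emph{classes} $\Omega_j\times G_{-j}$, for $0\le j\le d$. The sets of \emph{labels} are
\[
\Omega_0=[f],\qquad \Omega_j=([t_j]\times G_j)\cup(\{0\}\times R_j)\quad(j\ge1),
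\]
where $t_j=\lfloor\rho^j/\delta\rfloor$ and $\emptyset\ne R_j\subseteq G_j$. Choose $|R_j|$ so that $|\Omega_j||G_{-j}|\equiv q\pmod{m_j}$. Then there is an integer $f=\Theta(\delta^{-2})$ for which $|\Sigma|=q$.

Symbols of class $0$ are \emph{regular}. The others are \emph{special}, and form a proportion $O(\delta)$ of $\Sigma$. A special symbol of class $j$ with label $(h,g)$ is regarded as having $j$th digit $g$. So every symbol has a \emph{value} in $G$, and defects, keys and addresses make sense for symbols.

\subsection{Syndromes}

The \emph{support} of an element of $G$ is its set of nonzero digits. Let $\cS$ be the set of elements with support of size at most six. A \emph{syndrome} is a list $\sigma=(\sigma_L(x))_L$, with $x\in G^E$, all of whose entries lie in $\cS$. Its support is the union of theirs.

By (F3), for each $s\in\cS$ there is a \emph{wall syndrome} with $\sigma_L=s$, all of whose nonzero entries have the same support. For meeting lines $L,L'$ and $s,s'\in\cS$, adding two of them gives a \emph{two-wall syndrome} with $(\sigma_L,\sigma_{L'})=(s,s')$. In it, no other two meeting lines both have nonzero defect.

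\begin{lemma}\label{lem:syn}
There are distributions $\nu_L$ on $\cS$, with $\e\le\nu_L(s)\le m^{-100}$ for $s\ne0$, for which the following holds. For each set $J$ of at most four digits there is a random pair $(I,\sigma)$, consisting of a type and a syndrome with $J\cup\supp\sigma\subseteq I$, whose probabilities $\Lambda^J_I(\sigma)$ satisfy:
\begin{itemize}
\item[(i)] $\sigma_L$ has distribution $\nu_L$, and the defects of two meeting lines are independent.
\item[(ii)] If $J\subseteq I$, each syndrome supported in $I$ has $\Lambda_I^J(\sigma)\ge\e^4$, and changing $J$ within $I$ changes this by a factor of at most $2/\beta$. The zero syndrome has weight at least $\beta/2$, and the others have total weight at most $\e m^{O(1)}$.
\item[(iii)] Given the defects of the lines in a plane, with probability $1-O(\beta)$ the type $I$ is the union of $J$ and their supports.
\end{itemize}
\end{lemma}
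\begin{proof}
Let $\mathcal A$ be the set of syndromes with support of size at most $12$, so $|\mathcal A|\le m^{O(1)}$. We first define a distribution $\Lambda$ on $\mathcal A$. Put weight $\e^3$ on each member. Add weight $\e$ to one wall syndrome for each $L$ and $s\ne0$. Add a weight $\pi(L,s;L',s')\in[\e^2/2,\e^{3/2}]$ to the two-wall syndrome for each meeting pair and $s,s'\ne0$. Put the remaining weight on zero.

The marginals satisfy $\e\le\nu_L(s)\le\e m^{O(1)}$ for $s\neq0$, and they are continuous in $\pi$. Meeting lines are independent if
\[
\pi(L,s;L',s')=\nu_L(s)\nu_{L'}(s')-\e^3\,|\{\sigma\in\mathcal A:\sigma_L=s,\ \sigma_{L'}=s'\}| .
\]
For large $c_1$ the right side lies in $[\e^2/2,\e^{3/2}]$, so Brouwer's theorem gives a solution.

For $\sigma\in\mathcal A$, give weight $\beta\Lambda(\sigma)$ to each pair $(I,\sigma)$ with $I\supsetneq J\cup\supp\sigma$, and the rest of $\Lambda(\sigma)$ to $I=J\cup\supp\sigma$. For $\sigma\notin\mathcal A$, give weight $\e^4$ to each allowed pair. To compensate for each such pair, subtract $\e^4R_{12}1_\sigma$, where \eqref{trunc} is taken over the digits with base point zero. The subtraction is made from the pairs $(J\cup\supp\sigma',\sigma')$ with $\sigma'\in\mathcal A$. It restores the joint distribution on any two lines, and changes each weight by at most $\e^4m^{O(1)}$. This gives (i) and (ii).

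For (iii), if zero, one or two of the given defects are nonzero, then all but $o(1)$ of the conditional weight is on the zero syndrome, on wall syndromes, or on the two-wall syndrome, respectively. These have the stated support.
\end{proof}

\subsection{The Squares}

Split the digits into $15$ equal \emph{families}, and let $P=\lceil\delta^{-3}\rceil$. For each family choose a function $\theta\colon Y\to[P]^4$ of the digits in that family, with two properties:
\begin{itemize}
\item for uniform $z$, given any $32$ digits, each outcome has probability $(1+O(\delta))P^{-4}$;
\item each outcome is taken on a whole Hamming ball of radius $16$.
\end{itemize}
Such a function exists. After $32$ digits are fixed, the family still has at least $\delta^{-60}$ values, so a random function has the first property by Chernoff's bound. Overwriting it on $P^4$ disjoint balls changes at most $\delta^{-13}$ values, which preserves that property.

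Fix a line $L=\{a,b,c\}$. For $0\le j\le d$ and $0\neq s\in\cS$, let $\tau$ be the set of digits consisting of $\supp s$ and, if $j\ge1$, of $j$. At least eight families avoid $\tau$. The \emph{slot} $(j,s)$ is the set of keys for which, in every such family, the first coordinate of $\theta$ lies in a set $P_{j,s}\subseteq[P]$. Choose these sets so that the slot has density $(1+O(\delta))\nu_L(s)$. They can be taken disjoint, because $|\cS|=O(m^6)$ and $\nu_L(s)^{1/15}\le m^{-20/3}$. The slots are then disjoint, as any two use a common family. Membership in a slot does not depend on the digits in $\tau$.

A key also determines some \emph{shifts}.
\begin{itemize}
\item Each class $i\ge0$ has two shifts, which are the second and third coordinates of some $\theta$, modulo $|\Omega_i|$. For $i\ge1$ we use the first family avoiding $i$. For $i=0$ we use the first family avoiding $\tau$ if the key is in a slot, and the first family otherwise.
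\item Each class $j\ge1$ has a \emph{shuffle}, which is the fourth coordinate of some $\theta$. We use the first family avoiding $\tau$ if the key is in a slot $(j,s)$, and the first family avoiding $j$ otherwise. So the shuffle does not depend on digit $j$.
\end{itemize}
We now build $Q_L$ in four steps.

\smallskip\noindent\emph{Step 1.} For each $i\ge0$, identify $\Omega_i$ with a cyclic group and fix a Latin square on it with an orthogonal mate. These exist in every order except $2$ and $6$~\cite{bsp}. A triple of class $i$ is an \emph{inner cell} if it has zero defect outside digit $i$, and its labels form a cell of the fixed square after the two shifts are added at $b$ and $c$. The entry of the mate is its \emph{index}. Two symbols determine the remaining digits, hence the shifts, hence the third label. So the inner cells form a Latin square on the class.

\smallskip\noindent\emph{Step 2.} For each $0\le i<j$, reserve $\lceil|\Omega_j|m_i/m_j\rceil$ indices of class $i$ for $j$, disjointly for different $j$. The reserved proportion is $O(\delta)$ for $i=0$, and $O(\rho)$ otherwise.

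Let $i\ge1$, and fix the digits outside $\{i,j\}$ of the three symbols. The inner cells with a given index and a given $j$th digit of $A_{L,b}x_b-A_{L,c}x_c$ form a transversal on $\Omega_i\times G_j$, since $p_j$ is odd. Assign distinct transversals with reserved indices to the elements of $\Omega_j\times G_i$, independently of the fixed digits. Replace each cell of an assigned transversal by three cells. In each of them, one symbol is replaced by the class $j$ symbol that has the assigned element and the same digits outside $\{i,j\}$.

For $i=0$ there are $t_j+1$ reserved indices. Treat the last one in the same way, using the labels in $\{0\}\times R_j$. For the $h$th one, $h\le t_j$, replace every cell by three cells. In each of them, one symbol is replaced by the class $j$ symbol with the same value and a label $(h,\cdot)$.

These prolongations keep all pairs within class $i$ covered once, and they cover each pair from classes $i$ and $j$ once. So we have a Latin square on $\Sigma$. A cell is \emph{plain} if it is an inner cell of class $0$ with unreserved index, or if it arose from an index $h\le t_j$ as just described. All other cells are \emph{rare}.

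\smallskip\noindent\emph{Step 3.} In each cell with one special symbol, of class $j$, move its label cyclically among the labels $(\cdot,g)$ with the same $g$, by the amount of the shuffle. Any two symbols of the cell determine the shuffle, so the square remains Latin.

\smallskip\noindent\emph{Step 4.} For each slot $(j,s)$, consider the plain cells with key in the slot that have no special symbol (if $j=0$) or one of class $j$ (if $j\ge1$). Fix their regular labels, their index and their digits outside $\tau$. The shifts and the shuffle are then constant, so these cells correspond to all triples in $G_\tau^L$ with defect zero. Replace them by the triples with defect $s$ on the same symbols, which we again call plain. The same pairs are covered.

\smallskip
For a cell $\kappa$, let $J(\kappa)$ consist of the classes of its special symbols, the support of its defect, and the digit $j$ if its index is reserved for $j$. All defects lie in $\cS$. A cell with two special symbols has three, and is rare.

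\begin{lemma}\label{lem:Q}
The squares have the following properties.
\begin{itemize}
\item[(i)] Changing the digits of a cell $\kappa$ outside $J(\kappa)$, while keeping its defect and key, gives a cell of the same kind with the same set $J(\kappa)$.
\item[(ii)] Let $I$ be a type. Fix the labels and the digits in $I$ of a triple with at most one special symbol, whose class is in $I$, and with defect $s\in\cS$ in these digits. Choose the other digits uniformly with defect zero. The result is a cell with probability $O(1/f)$, and a plain cell with probability $(1+O(\delta))\nu_L(s)/f$.
\item[(iii)] Each symbol, in each position, lies in $O(\delta q)$ rare cells.
\end{itemize}
\end{lemma}
\begin{proof}
The construction uses the digits outside $J(\kappa)$ only through the defect and the key, which gives (i).

In (ii) the key is uniform outside $I$. So the outcomes of the functions $\theta$ are jointly uniform up to a factor $1+O(\delta)$. Let $j$ be the class of the special symbol, or $0$ if there is none. Plain cells have defect $s$ when the key lies in the slot $(j,s)$, or in no slot $(j,\cdot)$ if $s=0$. This has probability $(1+O(\delta))\nu_L(s)$. Of the $f^2$ pairs of shifts, exactly $f$ make three given regular labels a cell, one pair for each index. Exactly $f$ make two given regular labels part of a cell with a given index. Finally, undoing the shuffle leads to a label $(0,g)$ with probability $O(\delta)$. This gives (ii).

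For (iii), a regular symbol lies in $O(\delta q)$ cells with a special symbol or a reserved index. A special symbol lies in $O(\delta q)$ cells with other special symbols. As its regular partner varies, the key is uniform outside its class. So a proportion $O(\delta)$ of its remaining cells come from labels $(0,g)$.
\end{proof}

\section{Dividing the Assignments into Types}

For an assignment $\xi$, let $J(\xi)$ be the union of the sets $J(\kappa)$ of its cells and the classes of its special symbols. Two assignments are \emph{$I$-equivalent} if they have the same labels, the same digits in $I$, and the same key on each line. An \emph{$I$-assignment} is an equivalence class of assignments with $J(\xi)\subseteq I$, which makes sense by Lemma~\ref{lem:Q}(i). We speak of $I$-symbols and $I$-cells in the same way.

A family of signed measures on the $I$-assignments of the planes is \emph{consistent} if any two have the same marginal on the intersection of their planes. The \emph{features} of an assignment are its special symbols and its rare cells.

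\begin{lemma}\label{lem:portions}
There are functions $N_I$ on the assignments of the planes, one for each type, with the following properties.
\begin{itemize}
\item[(i)] $\sum_IN_I=1$ and $K_IN_I$ is integral. The number $N_I(\xi)$ depends only on the $J(\xi)$-equivalence class of $\xi$, and is zero unless $J(\xi)\subseteq I$.
\item[(ii)] The measures $\lambda_I^{-l(X)}N_I$ on $I$-assignments are consistent.
\item[(iii)] Let $J(\xi)\subseteq I$, and let $s_L$ be the defects of the plain cells of $\xi$. Then
\[
N_I(\xi)=\frac{\Lambda^\xi(\sigma_L=s_L\text{ for the plain cells})}{\prod\nu_L(s_L)}+O(\delta).
\]
Here $\Lambda^\xi$ depends only on $I$ and the features of $\xi$, and it is within a factor two of some $\Lambda_I^J$ with $J\subseteq I$.
\item[(iv)] If $I\supsetneq J(\xi)$, then $0<N_I(\xi)=O(\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
We expand the constant function $1$ into consistent terms, and then share each term among the types.

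\smallskip\noindent\emph{Partial squares.} Introduce variables $\sx_j$, with $\sx_j^2=\sx_j$ and $\sx_0=1$, and $\sy_{L,s}$ for $s\neq0$. For values $0$ or $1$, let $Q_L(\sx,\sy)$ be the Latin square obtained as follows. We omit class $j$ and all operations involving it if $\sx_j=0$, and we omit Step 4 for the slots $(\cdot,s)$ if $\sy_{L,s}=0$. The slots, shifts and shuffles are unchanged.

For $\kappa\in Q_L$, let $\mon(\kappa)$ be the product of the $\sx_j$ over its classes and the digit for which its index is reserved, if any. Include the factor $\sy_{L,s}$ if $\kappa$ is plain with defect $s\ne0$. Then
\begin{equation}\label{partial}
1_{Q_L(\sx,\sy)}=\sum_{\kappa\in Q_L}\mon(\kappa)1_\kappa+\sum_B\sx_B(1-\mathsf v_B)1_B .
\end{equation}
The \emph{blocks} $B$ are of two kinds, and each has a fixed triple of labels. The first kind consists of the inner cells of a class $i$ with index reserved for $j$, and has $\sx_B=\sx_i$ and $\mathsf v_B=\sx_j$. The second consists of the cells removed in Step 4 for a slot $(j,s)$, and has $\sx_B=\sx_j$ and $\mathsf v_B=\sy_{L,s}$.

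Consider all triples with the labels of $B$ and defect zero (outside digit $i$, for inner cells). The block consists of those with key in some set $Z_B\subseteq Y$. Let $V_B\subseteq Y$ be the set of keys for which they are plain cells of $Q_L$, or inner cells with unreserved index. We regard a function on $V_B$ as a function on these cells. Both sets are unions of joint fibres of the functions $\theta$, and $V_B\neq\emptyset$. So $V_B$ contains a ball of radius $16$. Let $R$ be the map $R_{16}$ of \eqref{trunc} for the centre of that ball.

\smallskip\noindent\emph{Replacing the blocks.} There is a function $b_B$ supported on $V_B$, equal there to $(1+O(\delta))|Z_B|/|V_B|$, with the same marginals as $1_{Z_B}$ on every $16$ digits. To see this, let $\Pi$ be the orthogonal projection onto sums of functions of $16$ digits. It is a bounded combination of conditional expectations. Let $g=1_{V_B}|Y|/|V_B|$. Its conditional expectation given any $32$ digits is $1+O(\delta)$. So on the range of $\Pi$, the map $h\mapsto\Pi(gh)$ is within $O(\delta)$ of the identity in the supremum norm. Also $\Pi1_{Z_B}=(1+O(\delta))|Z_B|/|Y|$. Solve $\Pi(gh)=\Pi1_{Z_B}$ and put $b_B=gh$.

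With further variables $\su_{B,z}$, define a function on $Q_L$ by
\[
\mu_L=\sum_\kappa\mon(\kappa)1_\kappa+\sum_B\sx_B\Big((1-\mathsf v_B)R1_{Z_B}+\sum_{z\in V_B}\su_{B,z}(1_z-R1_z)\Big).
\]
For an assignment $\xi$ on a plane, let $N(\xi)$ be the product of $\mu_L$ over its cells and of $\sx_j$ over the classes of its symbols. Write $N=\sum_\alpha\alpha D_\alpha$, summed over monomials. Let $J(\alpha)$ be the set of digits occurring in the variables $\sx$ of $\alpha$ or in the supports of its variables $\sy$. This is a type.

The $D_\alpha$ are integral. Their number and their values are at most $\delta^{-O(1)}$. The value $D_\alpha(\xi)$ depends only on the $J(\xi)$-class of $\xi$. It vanishes unless $J(\xi)\subseteq J(\alpha)$, since $\mu_L(\kappa)$ is divisible by $\mon(\kappa)$.

We claim that $\lambda_I^{-l(X)}D_\alpha$ is consistent for $I\supseteq J(\alpha)$. Set to zero all $\sx$ and $\sy$ that involve a digit outside $I$. Give the other $\sx$ and $\sy$ values $0$ or $1$, and give the $\su$ arbitrary values. Let $w$ be the indicator of the $I$-symbols whose class is present, and let $\bar q=\sum w$. After averaging over the digits of the key outside $I$, the function $\mu_L$ agrees with \eqref{partial}. As \eqref{partial} is a Latin square, $\lambda_I^{-1}\mu_L$ has marginal $w\otimes w$ on any two points of $L$. It follows that, from any plane, $\lambda_I^{-l(X)}N$ has marginal $\bar q\lambda_I^{-1}\mu_L$ on a line $L$, and $\bar q\,w\otimes w$ on a non-collinear pair. So it is consistent. Taking coefficients proves the claim.

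\smallskip\noindent\emph{Sharing the terms.} Substitute $\su_{B,z}=(1-\mathsf v_B)b_B(z)$. Since $Rb_B=R1_{Z_B}$, this gives
\begin{equation}\label{mu}
\mu_L(\kappa)=\mon(\kappa)\Big(1+\sum_B(1-\mathsf v_B)b_B(\kappa)\Big).
\end{equation}
Each resulting monomial has at most four variables $\sx$, and at most one variable $\sy$ for each line of a plane. Define a linear functional on such monomials by
\[
\varphi_I\Big(\prod_{j\in J}\sx_j\prod_L\sy_{L,s_L}\Big)=\frac{\Lambda_I^J(\sigma_L=s_L\text{ for these }L)}{\prod_L\nu_L(s_L)}\in[0,1].
\]
By Lemma~\ref{lem:syn}(i), $\sum_I\varphi_I$ is evaluation at $\sx=\sy=1$.

Let $c_{I,\alpha}$ be $\varphi_I$ applied to $\alpha$ after the substitution. It vanishes unless $I\supseteq J(\alpha)$. The sum $\sum_Ic_{I,\alpha}$ is $0$ if $\alpha$ contains a variable $\su$, and $1$ otherwise. For $I\supsetneq J(\alpha)$, round $c_{I,\alpha}$ to a multiple of $1/K_I$. Adjust $c_{J(\alpha),\alpha}$ to keep the sum. It becomes a multiple of $1/K_{J(\alpha)}$, because $K_I$ divides $K_{J(\alpha)}$.

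Put $N_I=\sum_\alpha c_{I,\alpha}D_\alpha$. Then (ii) holds. So does (i), since \eqref{mu} equals $1$ at $\sx=\sy=1$. For large $d$, the rounding is so fine that $N_I=\varphi_I(N)+O(\delta)$.

For a plain cell with defect $s\ne0$, \eqref{mu} is $\sy_{L,s}$ times the variable of its class, if it has a special symbol. For a plain cell with defect zero, $\sy_{L,s}$ is replaced by
\[
\frac1{\nu_L(0)}\Big(1-\sum_{s\ne0}\nu_L(s)\sy_{L,s}\Big),
\]
up to terms whose coefficients have total size $O(\delta)$. Under $\varphi_I$, these factors act as the indicator of $\sigma_L=s$ divided by $\nu_L(s)$, also for $s=0$.

The features contribute a monomial $\prod_{j\in J}\sx_j$, multiplied by factors $1+\sum_j(1-\sx_j)O(\rho)$ for inner cells. Replace each monomial $\prod_{j\in J'}\sx_j$ in this product by $\Lambda_I^{J'}$, and call the result $\Lambda^\xi$. As $\rho$ is much smaller than $\beta$, Lemma~\ref{lem:syn}(ii) gives (iii).

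In particular $N_I(\xi)\ge\e^4/3$ when $J(\xi)\subseteq I$. By Lemma~\ref{lem:syn}(iii), $N_{J(\xi)}(\xi)=1-O(\beta)$, and (iv) follows.
\end{proof}

\section{Words of One Type}

In this section we fix a type $I$, write $\lambda=\lambda_I$, and drop the prefix $I$ from symbols, cells and assignments. A \emph{word} consists of a symbol for each point and a cell for each line, which agree with each other. It is \emph{tame} if its features lie in one plane. Put
\[
U=f^{3-n}(f/\lambda)^{n'} .
\]
This will be the typical weight of a word. There are $m^{O(1)}f$ symbols. By Lemma~\ref{lem:Q}(ii), a triple with at most one special symbol and defect in $\cS$ has $O(\lambda/f)$ cells above it, of which at least $m^{-O(1)}\lambda/f$ are plain.

\begin{lemma}\label{lem:count}
An assignment on a plane $X$ extends to at most $\delta m^{O(1)}\lambda^{-l(X)}/U$ tame words that have a feature not contained in $X$.
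\end{lemma}
\begin{proof}
Let the features lie in $X'$, and put $S=X\cap X'$. Over $\Sigma$, an assignment on $S$ has $q^{3-r(S)}$ extensions to $X'$. By Lemma~\ref{lem:Q}(iii), a proportion $O(\delta)$ of them have a new feature. The keys of the lines in $X'$ but not in $S$ are jointly uniform outside $I$. So each extension up to $I$-equivalence accounts for $|G_{-I}|^{3-r(S)}\lambda^{l(S)-l(X')}$ of them. This leaves at most
\[
\delta m^{O(1)}f^{3-r(S)}\lambda^{l(X')-l(S)}=\delta m^{O(1)}f^{|X'\setminus S|}(\lambda/f)^{l(X')-l(S)}
\]
choices on $X'$. Each further point has $m^{O(1)}f$ choices. Each further line has at most one special symbol, and so has $O(\lambda/f)$ choices. The product is $\delta m^{O(1)}f^{n-|X|}(\lambda/f)^{n'-l(X)}$, as claimed.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $N$ be a consistent family of signed measures.
\begin{itemize}
\item[(i)] If $N$ is integral, it is the family of marginals of an integral signed measure $\Phi$ on tame words with $\sum|\Phi|=O(\sum|N|)$.
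\item[(ii)] If $|N|\le\lambda^{-l(X)}$ on each plane $X$, it is the family of marginals of a signed measure $\Phi$ on tame words with $|\Phi|\le m^{O(1)}U$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a \emph{default} regular label at each point. For each line, choose a \emph{default} plain cell above every triple with at most one special symbol and defect in $\cS$. A symbol is default if its label is. A word is \emph{derived} from an assignment $\xi$ if each of its symbols and cells is either default or that of $\xi$. Such words are tame.

We show that there are signed sums $\Psi_\xi$ of $O(1)$ words derived from $\xi$ such that
\begin{equation}\label{psi}
\Phi=\sum_X\sum_{\xi\text{ on }X}N(\xi)\Psi_\xi
\end{equation}
has marginals $N$, for every consistent $N$. This implies (i). We clear $N$ in a bounded number of linear stages, each of which subtracts the marginals of derived words. All new symbols and cells below are default.

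\smallskip\noindent\emph{Extending an assignment.} An assignment on a closed set $S$ extends to a word in which every line outside $S$ has at most three nonzero digits in its defect. Indeed, on each line in $S$, cancel the defect by changing at most three digits at each of two points that lie on no other line in $S$. Extend by (F1), and undo the changes. A line outside $S$ meets $S$ at most once. For the same reason, we may afterwards change each symbol on $S$ in up to three digits, keeping the symbols outside $S$. The defects of the lines outside $S$ remain in $\cS$.

A \emph{step} changes one symbol to a default symbol whose value differs in at most one digit. Every symbol has a standard path of steps to the \emph{base} symbol, which is the default symbol with value zero. The path first changes the label, and then erases the digits in order.

\smallskip\noindent\emph{Cells that are not default.} For each assignment with two non-default cells, subtract the required multiple of one extension.

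Next let $\kappa$ be a non-default cell on $L$, and fix an extension $w$ of it. Let $X\supset L$ be a plane. Any remaining assignment on $X$ that contains $\kappa$ is joined to $w|_X$ by $O(1)$ steps, or reversed steps, outside $L$. If $X$ has a second line, we first reduce its defect to zero, and then change its two free points alternately, digit by digit. Each step is realized by two words whose symbols differ at one point only. These words agree on all other planes containing $L$, because those planes partition $E\setminus L$. By consistency, $N$ gives $\kappa$ the same total weight in all these planes. So subtracting this multiple of $w$, and then the differences along the paths, clears all assignments containing $\kappa$.

\smallskip\noindent\emph{Default cells.} From now on all cells are default. We treat the closed sets $S$ in order of increasing rank. When we reach $S$, the marginal on $S$ has zero marginal on every proper closed subset.

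A \emph{cube} on $S$ is defined by a subset $S'$ with closure $S$. At each point of $S'$ we choose two symbols, whose values differ in at most three digits, and on $S\setminus S'$ we fix the symbols. All $2^{|S'|}$ choices must be assignments, and the cube is their alternating sum. By the extension above, a cube is the marginal of an alternating sum of words. That sum has zero marginal on every closed set not containing $S$, since such a set misses a point of $S'$.

It therefore suffices to prove the following. \emph{Modulo $O(1)$ cubes, $1_\xi$ is a sum of terms, each depending only on the restriction of $\xi$ to a proper closed subset of $S$. All symbols used are default or those of $\xi$.} For $S=\emptyset$ we just subtract a multiple of one word.

If $S$ contains no line, then $\bigotimes_{e\in S}(1_{\xi_e}-1_{\rm base})$ is a sum of cubes along the standard paths, and expanding it gives the claim.

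Now consider a cell with symbols $(a,b,c)$, and keep $a$ fixed. Let $b=b^0,b^1,\dots$ be the standard path, and let $c_i$ be the default symbol that gives $(a,b^i,c_i)$ defect zero. Put
\[
\Delta_a(b)=\sum_i\big(1_{(a,b^i,c_i)}-1_{(a,b^{i+1},c_i)}\big),
\]
and define $\Delta'_a(c)$ symmetrically. Let $c^\circ$ give $(a,\mathrm{base},c^\circ)$ defect zero, and put $\Delta^0_a=1_{(a,\mathrm{base},c^\circ)}-\Delta'_a(c^\circ)$. We claim that
\begin{equation}\label{fibre}
1_{(a,b,c)}=\Delta^0_a+\Delta_a(b)+\Delta'_a(c)+O(1)\text{ squares},
\end{equation}
where a square is a cube in the last two positions.

The difference $1_{(a,b,c)}-\Delta^0_a-\Delta_a(b)-\Delta_a'(c)$ has zero marginal at both positions. So it is a cycle of bounded size in the bipartite graph of cells through $a$. Identify the values on the two sides by the relation of defect zero. The number of nonzero digits in the defect of an edge is then the Hamming distance of its ends. If this is at least two, move each end one step towards the other, in different digits. The resulting square replaces the edge by three shorter edges. So we may assume that all edges have length at most one, and split the cycle into closed walks.

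Now make the vertices of a walk default, one at a time. Then erase the first digit at one vertex after another, then the second digit, and so on. Adjacent vertices stay within distance two, and the two neighbours of a vertex stay within distance three. So each move changes the walk by a square. At the end the walk uses a single edge, and is zero. This proves \eqref{fibre}.

If $a$ makes one step, each $c_i$ changes in at most one digit. Changing first $c_i$ and then $a$ alters a term of $\Delta_a(b)$ by two cubes. So $\Delta_a(b)$ equals $\Delta_{\rm base}(b)$ modulo cubes, and the same holds for $\Delta'$. With \eqref{fibre}, this proves the claim when $S$ is a line. If $S$ is a line and a point $e$, multiply the same identity by $1_{\xi_e}-1_{\rm base}$, expanded into steps.

Finally let $\xi$ consist of two cells $(a,b,c)$ and $(a,b',c')$, and multiply their identities \eqref{fibre}. The terms with a factor $\Delta^0_a$ add up to a sum of terms depending only on the first cell, the second cell, or $a$. The other terms that involve a square are sums of cubes on $S$. Four products remain, such as $\Delta_a(b)\otimes\Delta_a(b')$. Moving $a$ to the base symbol as above changes this product by cubes on $S$, and the result depends only on $(b,b')$. This proves the claim, and hence \eqref{psi}.

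\smallskip\noindent\emph{Proof of (ii).} Choose all defaults independently and uniformly, and average \eqref{psi}. The weight of a word $w$ is at most a constant times
\[
\sum_X\sum_{\xi\text{ on }X}\lambda^{-l(X)}\,\mathbb P[w\text{ is derived from }\xi].
\]
Fix $X$, and fix the points and lines of $X$ at which $\xi$ and $w$ disagree. Say there are $k$ such points and $k'$ such lines. The probability is at most $m^{O(1)}f^{-(n-|X|+k)}(f/\lambda)^{n'-l(X)+k'}$.

At most $m^{O(1)}f^k(\lambda/f)^{k'}$ such $\xi$ give a nonzero probability. This is clear if the cells of $\xi$ on the $k'$ lines have at most one special symbol each. If one of them has three, then $w$, which is plain on that line, disagrees with it in at least two points. One of these is on no other line of $X$. That symbol and the cell are determined by the other two symbols and the key, so together they have at most $\lambda=f\cdot\lambda/f$ choices. Multiplying the bounds gives $m^{O(1)}U$.
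\end{proof}

\begin{lemma}\label{lem:words}
There is a multiset of words in which each assignment $\xi$ on each plane $X$ occurs exactly $N_I(\xi)|Y_{X,-I}|$ times.
\end{lemma}
\begin{proof}
The \emph{core} of a tame word, or of an assignment, is its restriction to the smallest closed set containing its features. A core is empty, or one special symbol, or two non-collinear special symbols, or a rare cell, or an assignment on a plane.

For each core $\kappa$ we define a measure $\tilde\Lambda^\kappa$ of total mass $O(1)$ on the syndromes that are supported in $I$ and agree with the defects of $\kappa$. It will give each of them weight at least $m^{-O(1)}$.
\begin{itemize}
\item In the first three cases, take the measure $\Lambda^\kappa$ of Lemma~\ref{lem:portions}(iii).
\item For a plane, take $N_I(\kappa)$ times the uniform distribution.
\item Let $\kappa$ be a rare cell on $L$ with defect $s$. We match the total mass of $\Lambda^\kappa$ and its marginal on each line $L'$ meeting $L$. Put weight $\e^5$ on every allowed syndrome. For each $L'$ and each $s'\neq0$ supported in $I$, put the weight still needed for $\sigma_{L'}=s'$ on the two-wall syndrome with defects $(s,s')$. It has zero defect on the other lines meeting $L$. Put the remaining mass on a wall syndrome with $\sigma_L=s$. These weights are positive by Lemma~\ref{lem:syn}(ii).
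\end{itemize}

Define a measure $\pi$ on tame words as follows. For each core $\kappa$, on a set $S$, take $\lambda^{-l(S)}(f|G_I|)^{3-r(S)}$ times the following measure. Draw $\sigma$ from $\tilde\Lambda^\kappa$. Choose values in $G_I^E$ uniformly among those that have syndrome $\sigma$ and agree with $\kappa$. Choose uniform regular labels outside $S$, and a uniform plain cell above the triple on each line not in $S$. Since $|S|=r(S)+l(S)$, every tame word receives a weight between $m^{-O(1)}U$ and $m^{O(1)}U$.

Consider an assignment $\xi$ on a plane $X$, with core $\kappa$ on $S$. Given $\sigma$, the values on $X$ are uniform among the $|G_I|^{3-r(S)}$ possibilities, by (F1). The labels on $X\setminus S$ are right with probability $f^{-|X\setminus S|}$. By Lemma~\ref{lem:Q}(ii), each cell not in $S$ is then right with probability $(1+O(\delta))f/(\lambda\nu_L(s_L))$. The powers of $f$ cancel. So by Lemma~\ref{lem:portions}(iii), words with core $\kappa$ contribute $\lambda^{-l(X)}(N_I(\xi)+O(\delta))$ to the marginal at $\xi$. By Lemma~\ref{lem:count}, all other words contribute at most $\delta m^{O(1)}\lambda^{-l(X)}$.

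The error is consistent, by Lemma~\ref{lem:portions}(ii). Lemma~\ref{lem:correct}(ii) removes it, changing each weight by at most $\delta m^{O(1)}U$. For large $c_2$, all weights remain at least $m^{-O(1)}U$.

Multiply by $K_I\lambda^2$. By \eqref{sizes} the marginals are now the required integers. Round all weights down. There are at most $\delta^{-O(1)}$ words, so the resulting error is an integral consistent family of total size at most $\delta^{-O(1)}$. Remove it by Lemma~\ref{lem:correct}(i). Before this correction every tame word has weight at least $K_I\delta^{O(1)}-1$. So for large $d$ no weight becomes negative.
\end{proof}

\section{Assembling the Code}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We first give every assignment a type, according to its address. For each plane $X$, split each $Y_{X,j}$ into nearly equal parts, one for each type.

Fix a set $J$ and a $J$-equivalence class of assignments $\xi$ on $X$ with $J(\xi)=J$. For each type $I\supsetneq J$, choose a set $Y^I\subseteq Y_X$ with exactly $N_I(\xi)|Y_{X,-I}|$ points above each point of $Y_{X,I}$. Use only points whose digits outside $I$ lie in the parts belonging to $I$. The proportion of such points is bounded below in terms of $d$, so this is possible for small $\beta$ by Lemma~\ref{lem:portions}(iv). The sets $Y^I$ are disjoint, because some digit lies outside any two given types.

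Let $Y^J$ be the rest of $Y_X$. Since $\sum_IN_I=1$, it has $N_J(\xi)|Y_{X,-J}|$ points above each point of $Y_{X,J}$. Give an assignment in the class the type $I$ if its address lies in $Y^I$.

Thus, within an $I$-assignment $\xi$ on $X$, the assignments of type $I$ are those whose address outside $I$ lies in a certain set of size $N_I(\xi)|Y_{X,-I}|$. Match this set with the occurrences of $\xi$ in the multiset of Lemma~\ref{lem:words}. Doing so for all $X$ and $\xi$ gives each word of that multiset an address in $Y_{X,-I}$ for every plane $X$. The word also has a key in $Y_{-I}$ for every line.

For each digit $j$, let $C_j$ be the space of codewords over $G_j$ on which all keys and addresses vanish. By (F1) and the choice of the functionals, $C_j$ projects onto the space of all vectors on $X$ with zero defects, zero keys and zero address. By \eqref{sizes}, the dimension of this space does not depend on $X$. So the kernels of these projections have the same codimension in $C_j$. As $p_j$ exceeds the number of planes, they have a common complement $H_j$. It projects bijectively onto each of these spaces.

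Take a word of type $I$. The keys and addresses use different copies, so some codeword over $G_{-I}$ has all the keys and addresses attached to the word. Add $\prod_{j\notin I}H_j$ to this codeword. Complete each vector of the resulting coset with the labels of the word and its digits in $I$. This gives a subset of $\Sigma^E$. By Lemma~\ref{lem:Q}(i), on each plane it projects bijectively onto the assignments that lie in the word's $I$-assignment and have the word's address outside $I$.

Over all types and all words, every assignment on every plane is therefore covered exactly once. Lemma~\ref{lem:code} completes the proof.
\end{proof}

Together with Theorem~\ref{thm:example}, this proves Theorem~\ref{thm:main}.

\section{Application: Ideal Secret Sharing}

A secret-sharing scheme is \emph{ideal} if the secret and each share have the same number of possible values. We call it \emph{scalar linear} if the secret and each share are single linear functionals of a random vector over a finite field.

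\begin{corollary}
There is an access structure, with minimal authorized sets of size at most three, that has an ideal scheme with $q$ secrets for every sufficiently large $q$, but has no scalar linear scheme over any finite field.
\end{corollary}
\begin{proof}
Let $M$ be the configuration of Theorem~\ref{thm:example}, and fix a point $e$. Call a subset of $E\setminus\{e\}$ authorized if it spans $e$. Random variables representing $M$ form an ideal scheme with secret $X_e$.

Any two points of $M$ lie in a circuit of size four, so $M$ is connected. By Lehman's theorem (see~\cite[Section 4.3]{oxley}), a connected matroid is determined by its circuits through one element. A scalar linear scheme would therefore be a linear representation of $M$.
\end{proof}

The matroid and the threshold $q_0$ produced by the proof are very large. The argument does not identify the smallest prime $p$ for which a non-linear $p$-entropic matroid exists.

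\end{document}
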